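# ORDER AND ARITHMETIC: THE PRICE OF A GOOD TEST

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors in the running time, how well two classical nonparametric testing problems can be solved in a given time. The model is the real RAM with the four arithmetic operations, time is worst-case time, and a test must work for all continuous marginal distributions. No complexity hypothesis is used. The main theorem is that arithmetic does not help with ranks. A randomized program that solves, in time $T\ge N$, a problem depending only on the order of $N$ distinct keys can be replaced by a comparison tree that makes $O(T)$ comparisons on average over a uniformly random order. The proof is geometric and rests on a bound on the number of flags of a Newton polytope. For matched pairs with a bounded score, the best efficiency attainable in time $cN$ is governed by the distortion-rate function of the score; for Wilcoxon's score it is $1-2^{-\Theta(c)}$. For testing independence against Hölder alternatives, where the optimal sample size is $N_0$, a sample of size $N$ and time $T\ge N$ suffice exactly when $N\gtrsim N_0$ and $NT\gtrsim N_0^2\log N_0$.

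## 1. Introduction

The analysis of statistical algorithms in [Shamos (76)] turned up a pattern: the better procedures tend to be the slower ones. Shamos asked whether this can be made quantitative, whether computation ceases at some point to buy performance, and whether a test might be condemned merely for being fast. These questions concern all possible procedures. A lower bound for computing one statistic exactly does not answer them, since some other statistic might be just as powerful and much cheaper.

Trade-offs between time and accuracy have since been found for particular families of procedures [Sussman (15), Domingo-Enrich (25)], and for all polynomial-time procedures under unproved hypotheses [Berthet (13)]. We will give unconditional answers for the efficiency and power of distribution-free tests, in the model of computation that Shamos used.

The obstacle is arithmetic. A program that only compares observations is easy to analyze, but a general program can branch on a polynomial of exponential degree in all of them. The method of [Ben-Or (83)] and its randomized form in [Grigoriev (99)] control such programs when they must recognize a set exactly, whereas a statistical test has only to be right more often than not on random data. The Ramsey argument of [Moran (85)] converts general queries into comparisons, but only when each query involves boundedly many inputs.

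We remove this obstacle in sections two through four. For a suitable scale of measurement, a program that runs in time $T\ge N$ learns no more than could be learned from $O(T)$ binary digits of the observations' quantiles. It follows that comparison lower bounds for randomly ordered distinct keys hold on the real RAM, even for randomized and approximate computation. As an illustration we answer Shamos's question about the Bickel–Hodges estimator. Sections five and six derive the laws relating time to efficiency and to power, with matching algorithms.

A *program* may add, subtract, multiply, divide (never by zero) and compare real numbers at unit cost. It may use real constants and random numbers, and may depend on $N$. It has no floor function or radicals and cannot turn a computed real into an address. Its answer is discrete, and *time* always means worst-case time. Once its random numbers are fixed, a program unfolds into an algebraic computation tree of depth $T$, with three-way branches and answers at the leaves. Our lower bounds use nothing else. Logarithms are to base two. For facts about polytopes see [Ziegler (95)].

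## 2. Newton Polytopes

The Newton polytope of a nonzero polynomial $P=\sum c_ax^a$ in $N$ variables is the convex hull of its exponents, the vectors $a$ with $c_a\ne0$. The Newton polytope of a product is the Minkowski sum of those of the factors. A *flag* of an $N$-dimensional polytope $\Delta$ is a chain of faces $F_0\subset\dots\subset F_N=\Delta$ with $\dim F_k=k$. There are always at least $(N+1)!$ flags, and we put
$$\beta(\Delta)=(\text{number of flags of }\Delta)/N!.$$

Cancellation makes it difficult to follow a Newton polytope through a computation; see [Koiran (15)]. We avoid the difficulty by counting solutions of equations, as in [Strassen (73)] and [Grigoriev (99)]. Two known results are needed. The first is that a polynomial computed with $T$ additions, subtractions and multiplications can be computed together with all its first partial derivatives with $O(T)$ such operations [Baur (83)]. The second is Bézout's inequality: $n$ polynomial equations in $n$ complex unknowns have at most the product of their degrees as their number of isolated solutions.

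**Theorem 2.1** *If $P$ can be computed with $T$ additions, subtractions and multiplications, and its Newton polytope $\Delta$ has dimension $N$, then $\beta(\Delta)\le 2^{O(T+N)}$.*

Proof: We construct one system of equations that has a separate solution for each flag. Write $\tilde a=(1,a)$ and
$$H(x)=\sum_a c_ax^a\,\tilde a\,\tilde a^{\mathsf T}.$$
Let $Z_k$ consist of the first $k+1$ columns of a generic real square matrix of order $N+1$, and let $Q_k=\det(Z_k^{\mathsf T}HZ_k)$. By the Cauchy–Binet formula, $Q_k$ is a sum with one term for each affinely independent set of $k+1$ exponents. That term is a nonzero constant times the product of the corresponding monomials. For large $B$ and small $t>0$, consider
$$Q_k(x)=t^{B+B^2+\dots+B^k}\,P(x)^{k+1},\qquad k=1,\dots,N. \tag{2.1}$$

Take a flag, with $F_0=\{a_0\}$, and let $L_k$ be the direction space of $F_k$. Call a vector of $L_k\setminus L_{k-1}$ positive if it points from $F_{k-1}$ to the side on which $F_k$ lies. This defines a lexicographic order on $\mathbb R^N$ in which $a_0$ is the least exponent. Let $a_k$ be the least exponent outside $F_{k-1}$. It lies in $F_k$, so the vectors $e_k=a_k-a_0$ form a basis. Define $w$ by $\langle w,e_k\rangle=B^k$.

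If $B$ is large enough, then for every flag the weight $\langle w,a\rangle$ puts the exponents in this lexicographic order. Hence $a_k$ is the lightest exponent outside the affine hull of $a_0,\dots,a_{k-1}$. In particular $w$ determines the flag. By the greedy rule for matroids, $\{a_0,\dots,a_k\}$ is the unique lightest affinely independent set of its size.

Substitute $x_i=t^{w_i}y_i$. As $t\to0$,
$$t^{-(B+\dots+B^k)}\,Q_k/P^{k+1}\longrightarrow \kappa_k\,y^{e_1+\dots+e_k},\qquad \kappa_k\neq0,$$
locally uniformly on $(\mathbb C\setminus0)^N$. The vectors $e_1+\dots+e_k$ are independent, so the equations $\kappa_ky^{e_1+\dots+e_k}=1$ have a solution with nonsingular Jacobian. This solution persists for small $t$. Thus (2.1) has an isolated solution with $|x_i|$ of exact order $t^{w_i}$, and different flags give different solutions.

It remains to count them. With $\theta_i=x_i\,\partial/\partial x_i$, the entries of $H$ are $\theta_i\theta_j(x_0P)$ at $x_0=1$, for $0\le i,j\le N$. By [Baur (83)], all the $\theta_j(x_0P)$ are computed by a straight-line program with $n=O(T+N)$ registers, each written once, counting inputs and constants. One of these registers holds $\theta_0(x_0P)=x_0P$.

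Let $z$ be the vector of register contents. Differentiating the instructions gives $\theta_iz=\Lambda\,\theta_iz+b_i$, where $\Lambda$ is strictly lower triangular and the entries of $\Lambda$ and $b_i$ are affine in $z$. Therefore $H=Y(I-\Lambda)^{-1}b$, where $b$ has columns $b_i$ and $Y$ is a constant matrix. Since $\det(I-\Lambda)=1$,
$$Q_k=\pm\det\begin{pmatrix}I-\Lambda& bZ_k\\ Z_k^{\mathsf T}Y&0\end{pmatrix},$$
which has degree at most $n$ in $z$.

In the unknowns $z$, then, (2.1) becomes $N$ equations of degree at most $n$, together with $n-N$ equations of degree at most two that express the instructions and $x_0=1$. There are at most $2^nn^N\le(2e)^nN!$ isolated solutions. □

## 3. Finding a Vertex by Reading Digits

Let $U_1,\dots,U_N$ be distinct numbers in $[0,1)$, and fix $D\ge1$. A *digit procedure* has two ways of learning about them. It may read the next unread binary digit of any $U_i$, up to the $D$th. It may also compare two numbers whose $D$ digits have all been read and found equal. Its cost $R$ is the number of digits read; all other computation is free.

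A *node* of depth $d\le D$ is a dyadic interval $I$ of length $2^{-d}$. Write $[I]=\{i:U_i\in I\}$.

The *scan* of a polytope $\Delta\subset\mathbb R^N$ maintains a current face, initially $\Delta$, and visits the nodes in preorder, left half before right. At node $I$ it passes to the subface on which $\sum_{i\in[I]}a_i$ is least. Call this face $F_I$. If $I$ has depth $D$, the scan then minimizes the coordinates $a_i$, $i\in[I]$, one at a time in increasing order of $U_i$. When it leaves the subtree of $I$, all coordinates in $[I]$ are constant on the current face. The scan therefore ends at a vertex $v(\Delta,U)$.

Call $i\in[I]$ *active* at $I$ if $a_i$ is not constant on $F_I$, and let $A_I$ be the set of active indices. Constant coordinates have no effect on later minimizations. A digit procedure can thus perform the scan by reading, at each node $I$ of depth less than $D$, the next digit of $U_i$ for every $i\in A_I$. At depth $D$ it compares the active numbers. The cost is
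$$R(\Delta,U)=\sum_{\operatorname{depth}(I)<D}|A_I|.$$

An index remains active only because of a tie. We will show that many ties cannot occur by chance unless there are many flags. The first step is to collect the ties from different nodes into a single chain of faces.

**Lemma 3.1** *Let $F$ be a polytope and $p$ a linear map. Let $K_1\supseteq\dots\supseteq K_n$ be faces of $pF$, and let $E_1\supseteq\dots\supseteq E_n$ be nonempty faces of $F$ such that $pE_1$ is a single point of $K_n$. Then $F$ has faces $G_1\supseteq\dots\supseteq G_n$ with*
$$E_j\subseteq G_j,\quad pG_j\subseteq K_j,\quad \dim pG_j=\dim K_j,\quad \dim G_j=\dim E_j+\dim K_j .$$

Proof: If $E$ is a proper nonempty face of a polytope $F'$, the faces of $F'$ that contain $E$ and have one more dimension together span the affine hull of $F'$. So if $\dim pE<\dim pF'$, one of them also raises the dimension of the image by one.

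Starting from $E_1$, take such steps inside $F\cap p^{-1}K_n$ until the image has dimension $\dim K_n$. Continue inside $F\cap p^{-1}K_{n-1}$, and so on through $K_1$. The result is $G_1$. Each $K_j\cap pG_1$ is a face of $pG_1$ that has dimension $\dim K_j$ and contains the point $pE_1$. Apply induction to $G_1$, these faces for $j\ge2$, and $E_2,\dots,E_n$. □

Let $\Delta_I$ be the projection of $F_I$ on the coordinates $[I]$, and let $\rho_I=\dim\Delta_I$. Say that a face is *$d$-tied* if every nonzero vector of its direction space has at least two nonzero coordinates in the leftmost node of depth $d$ in which it has any.

**Lemma 3.2** *For every $U$, the polytope $\Delta$ has faces $G_1\supseteq\dots\supseteq G_D$ such that $G_d$ is $d$-tied and has dimension $\sum_{\operatorname{depth}(I)=d}\rho_I$.*

Proof: We prove the following for each node $I$, of depth $e$, working up from the leaves. There is a chain $\Delta_I=G_e\supseteq\dots\supseteq G_D$ of faces of $\Delta_I$, all containing the projection of $v(\Delta,U)$, in which $G_d$ is $d$-tied and has dimension $\sum\rho_J$, summed over the nodes $J\subseteq I$ of depth $d$. The lemma is the case of the root.

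The sum of the coordinates is constant on $\Delta_I$, so $\Delta_I$ is $e$-tied. This settles the case $e=D$.

Otherwise let $I'$ and $I''$ be the left and right halves of $I$, and let $p$ project on the coordinates $[I']$. Then $\Delta_{I'}$ is a face of $p\Delta_I$. The scan of the left subtree fixes the coordinates $[I']$ at a vertex $v'$ of this face, and $\{v'\}\times\Delta_{I''}$ is a face of $\Delta_I$. Apply Lemma 3.1, taking for $(K_d)$ the chain of $I'$ and for $(E_d)$ the product of $\{v'\}$ with the chain of $I''$.

The dimensions add as required. Let $\ell\neq0$ be a direction of the resulting face $G_d$. If $p\ell\ne0$, then $p\ell$ is a direction of $K_d$. If $p\ell=0$, the dimension formula shows that $\ell$ is a direction of $E_d$. In either case $\ell$ has the required two coordinates, so $G_d$ is $d$-tied. □

**Theorem 3.3** *If $\Delta$ has dimension $N$ and the $U_i$ are independent and uniform, then*
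$$\mathbf E\,2^{R(\Delta,U)/10}\le 9^N\sqrt{\beta(\Delta)} .$$

Proof: Let $S$ be the sum of $\rho_I$ over all nodes other than the root, and put $m(s)=\binom{s+N-1}{N-1}$. We first show that
$$\Pr\{S=s\}\le\beta(\Delta)\,m(s)^2\,2^{-s}. \tag{3.1}$$

Consider chains $G_1\supseteq\dots\supseteq G_D$ with prescribed dimensions $r_d$ summing to $s$. Put $r_0=N$, $r_{D+1}=0$ and $n_d=r_d-r_{d+1}$. An interval of length $n$ in a face lattice has at least $n!$ maximal chains, so each of our chains extends to at least $\prod n_d!$ flags. Distinct chains extend to distinct flags, so there are at most $\beta(\Delta)N!/\prod n_d!$ such chains. Summed over all choices of the dimensions, the multinomial coefficients count vectors in $\{0,\dots,D\}^N$ with sum $s$. Thus there are at most $\beta(\Delta)m(s)$ chains of total dimension $s$.

Fix such a chain, with direction spaces $W_d$. Call $i$ a *leader* of $W_d$ if, for some vector of $W_d$, it is the index of the nonzero coordinate with least $U_i$. By Gaussian elimination $W_d$ has $r_d$ leaders and projects bijectively on their coordinates. A leader of $W_{d+1}$ is a leader of $W_d$. Let $d_i$ be the number of spaces of which $i$ is a leader. Then $\sum d_i=s$, so there are at most $m(s)$ possible vectors $(d_i)$. Fix one.

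For $d_i\ge1$, let $\ell_i$ be the vector of $W_{d_i}$ that equals 1 at $i$ and 0 at the other leaders of that space. It is determined by the chain and $(d_i)$. Its other nonzero coordinates form a set $T_i$ of indices $j$ with $d_j<d_i$. Its first nonzero coordinate in the order of $U$ must be a leader, hence is $i$. If $G_{d_i}$ is $d_i$-tied, it follows that $T_i$ is nonempty and that $U_i$ shares its first $d_i$ digits with $\min_{j\in T_i}U_j$. Exposing the $U_i$ in increasing order of $d_i$, we see that all these coincidences occur with probability at most $2^{-s}$.

Lemma 3.2 now gives (3.1), whence
$$\mathbf E\,2^{S/2}\le\beta(\Delta)\Big(\sum_s m(s)2^{-s/4}\Big)^2=\beta(\Delta)(1-2^{-1/4})^{-2N}\le40^N\beta(\Delta).$$

To pass from $S$ to $R$ we use the argument of the sampling lemma in [Karger (95)]. At node $I$, read the digits one at a time. Call the reading of $U_i$ *dependent* if, on $F_I$, the coordinate $a_i$ is an affine function of the active coordinates already found to lie in the left half. Mark a reading if it is independent and goes left, or dependent and goes right.

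There are at most $\rho_I$ marks of the first kind at $I$. After a mark of the second kind, $a_i$ is constant by the time the scan enters the right half, so $U_i$ is never read again. The total number $X$ of marks is therefore at most $S+2N$, allowing $N$ for the root.

Given the past, each reading is marked with probability $1/2$. Since $2^{1/5}(1+2^{-1/2})/2<1$, we have $\mathbf E\,2^{R/5-X/2}\le1$. By the Cauchy–Schwarz inequality,
$$\mathbf E\,2^{R/10}\le(\mathbf E\,2^{X/2})^{1/2}\le(80^N\beta(\Delta))^{1/2}.\qquad\square$$

## 4. Arithmetic and Ranks

We now choose a scale of measurement on which the sign of a polynomial is decided by the scan.

**Theorem 4.1** *Let $\mathcal A$ be an algebraic computation tree of depth $T$ with $N$ inputs, and let $D\ge1$. There is a digit procedure $\mathcal B$ with the following properties.*

*(a) For independent uniform $U_i$, its cost satisfies $\mathbf E\,2^{R/10}\le2^{C_0(T+N)}$, where $C_0$ is an absolute constant.*

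*(b) For each $M>D$ and all small $t>0$ there is a strictly increasing map $\gamma_t:[0,1)\to(0,\infty)$, depending only on $T,D,M,t$. Whenever no two $U_i$ share their first $M$ digits, $\mathcal B(U)$ is the answer of $\mathcal A$ on $(\gamma_t(U_1),\dots,\gamma_t(U_N))$ for all sufficiently small $t$.*

Proof: Keep every value computed by $\mathcal A$ as a numerator and a denominator. Each branch then tests the sign of a polynomial of degree at most $2^{T+2}$, and all the polynomials on one path can be computed with $O(T)$ operations and no divisions.

The procedure $\mathcal B$ walks down the tree. If the tested polynomial is identically zero, it takes the zero branch. Otherwise it scans the Newton polytope and follows the sign of the coefficient at the vertex found. It never reads a digit twice.

For (b), list the nodes in preorder, following each node of depth $D$ by its dyadic subintervals of length $2^{-M}$ from left to right. Call the list $I_1,I_2,\dots$ and define
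$$w(u)=\sum_{j:\,u\in I_j}2^{-(T+4)j},\qquad \gamma_t(u)=(1+u)\,t^{w(u)} .$$
If $u<u'$ differ within $M$ digits, the first listed interval that contains exactly one of them contains $u$, so $w(u)>w(u')$. Hence $\gamma_t$ is strictly increasing for small $t$.

At $x_i=\gamma_t(U_i)$, the monomial $x^a$ has order $t^{\sum a_iw(U_i)}$. By the degree bound, minimizing this power over the exponents of a tested polynomial is the same as minimizing the sums $\sum_{i\in[I_j]}a_i$ lexicographically. That is what the scan does. The minimizer is unique, and its term determines the sign when $t$ is small.

For (a), fix a path. Let $\Delta$ be the Newton polytope of the product of $1+x_1+\dots+x_N$ and all the nonzero polynomials tested on the path. It has dimension $N$, and $\beta(\Delta)\le2^{O(T+N)}$ by Theorem 2.1. The faces met in scanning a Minkowski sum are the sums of the faces met in scanning the summands. Its active sets are therefore the unions of theirs, and $R\le R(\Delta,U)$ whenever $\mathcal B$ follows this path. Apply Theorem 3.3 and sum over the at most $3^T$ paths. □

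A randomized program gives a randomized digit procedure, with the same $\gamma_t$ for all choices of the random numbers. By dominated convergence, the probability of any answer of the program on $\gamma_t(U)$ differs from that of the procedure on $U$ by at most $o(1)$ as $t\to0$, plus the probability that two $U_i$ share $M$ digits. This holds for any joint distribution of the $U_i$. If $U_i$ is uniform, then $\gamma_t(U_i)$ has a continuous distribution function $F$, and $F(\gamma_t(U_i))=U_i$.

An *order problem* is one whose set of correct answers depends only on the order of $N$ distinct positive keys. The set may contain many answers, so approximation problems and promise problems are included.

**Theorem 4.2** *Suppose a program solves an order problem in time $T$, with error probability at most $\delta$ on every input. Then some randomized comparison tree solves it with error probability at most $\delta$ on every order. Under any distribution on orders with entropy $\log N!-K$, this tree makes $O(T+N+K)$ comparisons in expectation.*

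Proof: Let $N\ge2$, $D=\lceil\frac12\log N\rceil$ and $q=2^D\le N$. Draw $q-1$ pivots independently and uniformly from the keys and sort them, using $O(N)$ comparisons. Let $c_i$ be the number of pivots not exceeding key $i$. Imagine numbers $U_i$ that have the same order $\pi$ as the keys and whose first $D$ digits spell $c_i$.

The run of $\mathcal B$ depends only on $(c,\pi)$. Each digit costs one comparison with a pivot. Keys whose $D$ digits have all been read are kept in a sorted list, at a cost of $O(\log N)=O(D)$ comparisons each. So $O(R+N)$ comparisons suffice, and Theorem 4.1(b) gives the error bound.

Let $n_j$ be the number of keys with $c_i=j$. For independent uniform $U_i$, a compatible pair $(c,\pi)$ has probability $q^{-N}/\prod n_j!$. Its actual probability is at most that of $\pi$. By Jensen's inequality, the relative entropy of the actual law with respect to the uniform one is at most
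$$K+\mathbf E\log\frac{q^N\prod n_j!}{N!}\le K+N\log\Big(\frac{eq}{N^2}\,\mathbf E\sum_j n_j^2\Big).$$
Keys whose ranks differ by $r$ have the same $c_i$ with probability $(1-r/N)^{q-1}$. Hence $\mathbf E\sum n_j^2\le N(1+2N/q)$, and the relative entropy is at most $K+N\log 3e$. The variational inequality for relative entropy, with Theorem 4.1(a), yields $\mathbf ER/10\le K+N\log3e+C_0(T+N)$. □

For a uniformly random order, $K=0$. For a rank statistic of two univariate samples we may shuffle each sample first. This gives $K\le N$, so the bound $O(T+N)$ then holds for every input. Comparison lower bounds for one such statistic, that of Mann and Whitney, appear in [Hu (24)].

The Bickel–Hodges estimator [Bickel (67)] is half the median of the sums $z_{(k)}+z_{(N+1-k)}$, $k\le N/2$. Sorting computes it in $O(N\log N)$ time, and [Shamos (76)] asks whether one can do better.

**Theorem 4.3** *Let $N=2n$ with $n$ odd. A program that finds the sign of the Bickel–Hodges estimator with error probability at most $1/3$ on every sample takes $\Omega(N\log N)$ time.*

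Proof: Let the first $n$ observations be positive and the rest negative. The sign of the estimator depends only on the order of their magnitudes. Consider orders in which the magnitudes ranked $2k-1$ and $2k$ form a *couple*, with one member of each sign. The estimator is positive exactly when the positive member is the larger in most couples.

Choose uniformly among the orders in which this happens in exactly $(n+1)/2$ couples. The entropy is at least $2\log n!\ge\log N!-N$. Theorem 4.2 gives a tree that makes $Q$ comparisons, with $\mathbf EQ=O(T+N)$.

Exchanging the members of a random majority couple reverses the correct answer, so it changes the tree's answer with probability at least $1/3$. It can do so only if the two members are compared with each other. The number $J$ of couples so compared therefore has $\mathbf EJ\ge n/6$.

Now the couples form a uniformly random matching. Given the tree's coins, this matching can be encoded by the $Q$ outcomes, one further bit per comparison to say whether it involved a couple, and the matching of the remaining keys. Thus $\log n!\le2\,\mathbf EQ+\mathbf E\log(n-J)!+1$. It follows that $2\,\mathbf EQ+1\ge\mathbf E\log J!=\Omega(n\log n)$. □

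## 5. Tests of Location

Let $z_1,\dots,z_N$ be independent, identically distributed differences of paired observations. Suppose $|z_i|$ has a continuous distribution function $F$. Put $U_i=F(|z_i|)$, and let $s_i$ be the sign of $z_i$. We consider the model
$$\Pr\{s_i=1\mid U_i\}=\tfrac12\big(1+\theta\varphi(U_i)\big),$$
where the *score* $\varphi$ is bounded and $\int_0^1\varphi^2=1$. The hypothesis $\theta=0$ says that the differences are symmetric about zero. To first order, a shift of the logistic distribution gives $\varphi(u)=\sqrt3\,u$, for which Wilcoxon's signed-rank test is asymptotically optimal [Hájek (67)].

Fix a level $\alpha\in(0,1)$, with upper normal quantile $z_\alpha$, and fix $h>0$. A sequence of tests *attains efficiency* $e\in[0,1]$ if, uniformly in $F$, its size is at most $\alpha+o(1)$ and its power at $\theta=h/\sqrt N$ is at least $\Phi(h\sqrt e-z_\alpha)-o(1)$. Such a test does as well as the best test does with $eN$ observations. Let $e(c)$ be the supremum of the efficiencies attainable in time $cN$.

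Write $\varphi_I$ for the mean of $\varphi$ on $I$. For a finite partition $\Pi$ of $[0,1)$ into dyadic intervals, put
$$H(\Pi)=\sum_{I\in\Pi}|I|\log\frac1{|I|},\qquad J(\Pi)=\sum_{I\in\Pi}|I|\,\varphi_I^2 .$$
Let $\mathcal E(r)$ be the supremum of $\mathbf EJ(\Pi)$ over random partitions, with finitely many possible values, for which $\mathbf EH(\Pi)\le r$. This function is concave and nondecreasing. The quantity $1-\mathcal E(r)$ is the distortion-rate function of $\varphi$ under tree-structured quantization, in the sense of [Chou (89)].

**Theorem 5.1** *There is an absolute constant $C$ such that, for every bounded score and every $c\ge C$,*
$$\mathcal E(c/C)\le e(c)\le\mathcal E(Cc).$$

Proof: For the first inequality, take a random partition with $\mathbf EH\le c/C$ and $\mathbf EJ=J>0$. Sort $\lceil\sqrt N\rceil$ of the magnitudes, and use their sample quantiles to estimate the finitely many endpoints. Allot the other observations to the possible partitions in the prescribed proportions. Locate each one in an interval $I_i$ by descending the dyadic tree, using the estimated endpoints. Reject if $\sum s_i\varphi_{I_i}>z_\alpha\sqrt{NJ}$.

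The estimates are consistent, and given them the terms are independent and bounded. The central limit theorem gives efficiency $J$. The time is $O((1+c/C)N)$ with probability $1-o(1)$, and we cut off the computation at that bound, which is at most $cN$ for large $C$. The test uses only signs and ranks, so its behavior does not depend on $F$.

For the second inequality, put $r=Cc$ and assume $\mathcal E(r)<1$. Take a test that runs in time $cN$ and attains efficiency $e$. For each sign vector, apply Theorem 4.1 to the magnitudes, with $D=\lceil3\log N\rceil$ and $M=D+1$. Two $U_i$ share $D$ digits with probability $o(1)$, and we let the procedure give up instead of comparing them. We obtain a procedure that knows the signs, otherwise only reads digits, and attains efficiency $e$. If $C$ is large, it reads at most $rN$ digits with null probability $1-o(1)$.

Let $I_i$ be the interval in which $U_i$ is currently known to lie, and put $V=N^{-1}\sum\varphi_{I_i}^2$. By concavity there is a $\lambda\ge0$ such that $J(\Pi)-\lambda H(\Pi)\le\mathcal E(r)-\lambda r$ for all $\Pi$. Let $g(I)$ be the supremum of $J-\lambda H$ over partitions of $I$, with lengths measured relative to $I$. Then $\varphi_I^2\le g(I)\le\sup\varphi^2$, and $g(I)+\lambda$ is at least the average of $g$ over the two halves of $I$.

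Under the null hypothesis, therefore, $\sum g(I_i)-\lambda R$ is a supermartingale with bounded increments, starting at no more than $N(\mathcal E(r)-\lambda r)$. By Azuma's maximal inequality, with probability $1-o(1)$ we have $V\le\mathcal E(r)+o(1)$ throughout the run.

Fix $v$ with $\mathcal E(r)<v<1$. Let the procedure go on reading the remaining digits after it has answered, but halt it as soon as $V\ge v$. This changes its answer with null probability $o(1)$. The same is true under the alternative, because the likelihood ratio of the full sample has null second moment at most $e^{h^2}$. Reading all $D$ digits of every observation would make $V\to1$ in probability. Each reading changes $V$ by $O(1/N)$, so at the halt $V\to v$ in probability.

The likelihood ratio of everything the procedure has seen is
$$\prod_i(1+\theta s_i\varphi_{I_i})=\exp\big(hW-h^2V/2+O(N^{-1/2})\big),\qquad W=N^{-1/2}\sum_i s_i\varphi_{I_i}.$$
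It has null expectation 1 for every real $h$, once $N$ is large. Since $V$ is bounded, each $e^{hW}$ has bounded second moment, and so $\mathbf Ee^{hW}\to e^{h^2v/2}$. Thus $W$ is asymptotically normal with mean zero and variance $v$. The Neyman–Pearson lemma bounds the power by $\Phi(h\sqrt v-z_\alpha)+o(1)$, so $e\le v$. □

**Theorem 5.2** *For Wilcoxon's score, $1-e(c)=2^{-\Theta(c)}$ as $c\to\infty$. No linear-time test attains the efficiency of the signed-rank test.*

Proof: Here $1-J(\Pi)=\frac14\sum|I|^3$. By Jensen's inequality this is at least $4^{-H(\Pi)-1}$, with equality for a partition into equal intervals. Hence $4^{-r-1}\le1-\mathcal E(r)\le4^{-\lfloor r\rfloor-1}$, and Theorem 5.1 applies. □

Thus there is no fixed amount of work per observation beyond which more work is useless. On the other hand, letting $c$ grow to infinity arbitrarily slowly gives full efficiency.

## 6. Tests of Independence

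When the form of the alternative is unknown, speed costs much more. Let $(x_i,y_i)$ be a sample from a distribution with continuous marginals $F$ and $G$, and let $p$ be the density of $(F(x),G(y))$ on the unit square. The null hypothesis is $p=1$. For fixed $0<\nu\le1$, the alternatives are the densities with
$$|p(u,v)-p(u',v')|\le\max(|u-u'|,|v-v'|)^\nu,\qquad \iint|p-1|\ge\varepsilon .$$
A test is *successful* if it errs with probability at most $1/3$ in all these cases, whatever the marginals. With unlimited time, the necessary sample size is of order
$$N_0=\varepsilon^{-2-1/\nu},$$
a rate familiar from [Ingster (03), Berrett (21)]. It is achieved by tests of chi-square type on a table of quantiles, which take sorting time to construct.

**Theorem 6.1** *There are constants $c_1,c_2>0$, depending only on $\nu$, such that the following holds for small $\varepsilon$ and $T\ge N$. A successful test with $N$ observations and time $T$ must have*
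$$N\ge c_1N_0\quad\text{and}\quad NT\ge c_1N_0^2\log N_0 .$$
*If both inequalities hold with $c_2$ in place of $c_1$, such a test exists.*

Proof of necessity: Let $\kappa=3\varepsilon$, and let $k$ be the largest power of two with $4\pi\kappa k^\nu\le1$. Divide the square into $k^2$ equal cells, give each cell $c$ an independent random sign $\sigma_c$, and on that cell put
$$p_\sigma=1+\kappa\sigma_c\zeta,\qquad \zeta=\sin(2\pi ku)\sin(2\pi kv).$$
Each $p_\sigma$ has uniform marginals and is an alternative. Also $k/\kappa^2$ is of order $N_0$.

Suppose for now that $N\ge k$. Apply Theorem 4.1 to all $2N$ coordinates, with $D$ so large that ties are negligible. This gives a digit procedure that distinguishes the null hypothesis from the mixture of the $p_\sigma$, with errors at most $1/3+o(1)$. Its expected null cost is $O(T)$.

We give the procedure more information. Let $d=\lfloor\frac14\log k\rfloor$, and reveal the first $d$ digits of every coordinate. These place each observation in one of $b=4^d$ *blocks*, with the same distribution under both hypotheses. With probability $1-o(1)$ no block holds more than $2N/b$ observations; otherwise we give up. When the procedure asks for a deeper digit of an observation, we *open* that observation by revealing it completely. The number $L$ of openings satisfies $L\le\min(N,R/d)$.

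Let $H_c$ be the sum of $\operatorname{artanh}(\kappa\zeta)$ over the observations opened so far in cell $c$. Under the mixture, the posterior mean of $\sigma_c$ is $\tanh H_c$. The next opened observation therefore has density $1+\kappa\zeta\tanh H_c$ on cell $c$, relative to the uniform distribution on its block. We have $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, and $\zeta$ has mean zero on each cell. Hence an opening in block $B$ adds at most
$$\frac{\kappa^2b}{k^2}\,\Psi_B,\qquad \Psi_B=\sum_{c\subset B}H_c^2,$$
to the relative entropy of the null transcript with respect to the mixture transcript.

Under the null hypothesis $\zeta$ is symmetric on each cell. So $\Psi_B$ is a submartingale whose expected increase is at most $2\kappa^2$ per opening in $B$. If $B$ has $L_B$ openings in all, then at any stopping time $\mathbf E\Psi_B\le2\kappa^2\,\mathbf EL_B$. Summing over the at most $2N/b$ openings in $B$, and then over $B$, bounds the relative entropy by
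$$4\kappa^4N\,\mathbf EL/k^2 .$$
By Pinsker's inequality this must exceed a positive constant. Thus $N\cdot\mathbf EL=\Omega(N_0^2)$. The bounds $\mathbf EL\le N$ and $\mathbf EL=O(T/\log N_0)$ give the two assertions.

Finally, a successful test with $N<k$ could be padded with unused observations to one with $N=k$. This contradicts the first assertion when $\varepsilon$ is small. □

The matching algorithm spends constant time on most observations and tabulates only those in a narrow strip. It combines a collision statistic, similar to that of [Chan (14)], with Levin's method of dividing effort among scales (see [Goldreich (17)]).

Proof of sufficiency: Now let $k$ be the least power of two with $(2/k)^\nu\le\varepsilon/2$. By sorting $O(k\log k)$ observations, form $k$ columns and $k$ rows that each have probability between $1/(2k)$ and $2/k$. This succeeds with probability $1-o(1)$ and takes $o(N_0)$ time.

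Let $P_c$ be the probability of cell $c$, and let $Q_c$ be the product of the probabilities of its row and column. We can sample from $Q$ by taking $x$ and $y$ from different observations. Since $p\le2$, we have $P_c+Q_c\le12/k^2$. Under an alternative, $p$ varies by at most $\varepsilon/2$ on a cell, so $\sum|P_c-Q_c|\ge\varepsilon/2$.

Let $g\le\log k$ be a power of two, and group the columns into $g$ strips of $k/g$ consecutive columns. Each strip has probability at most $2/g$. Put $\delta_j=g\sum|P_c-Q_c|$, summed over strip $j$. Then $\delta_j\le4$, and under an alternative the mean of the $\delta_j$ is at least $\varepsilon/2$.

A *trial* on strip $j$, with parameters $\delta$ and $\Lambda\ge1$, uses $n=\lceil\Lambda k\sqrt g/\delta^2\rceil$. Draw four fresh samples, each of Poisson size with mean $n$, two from $P$ and two from $Q$. Discard the points outside the strip, at two comparisons each. Tabulate the others in a search tree, at $O(\log k)$ time each, to obtain counts $X_c,X_c'$ and $Y_c,Y_c'$. The statistic
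$$Z=\sum_c(X_c-Y_c)(X_c'-Y_c')$$
has mean $\mu=n^2\sum(P_c-Q_c)^2\ge n^2\delta_j^2/(gk^2)$, and its variance is at most $144n^2/(gk^2)+24n\mu/k^2$. The trial rejects if $Z>n^2\delta^2/(2gk^2)$. By Chebyshev's inequality it rejects with probability $O(\Lambda^{-2})$ under the null hypothesis, and with probability $1-O(1/\Lambda)$ if $\delta_j\ge\delta$.

Under an alternative there is an $l\ge0$ for which at least a fraction $2^{-l-1}(l+1)^{-2}$ of the strips have $\delta_j\ge2^l\varepsilon/4$. Otherwise the mean of the $\delta_j$ would be at most $(1+\pi^2/12)\varepsilon/4<\varepsilon/2$.

For each $l$ with $2^l\varepsilon/4\le4$, run $6\cdot2^l(l+1)^2$ trials on random strips, with $\delta=2^l\varepsilon/4$ and $\Lambda=\Lambda_02^{2l/3}$. Reject if any trial does. The null rejection probability is $O(\Lambda_0^{-2})$, and the power is at least $1-e^{-3}-O(1/\Lambda_0)-o(1)$. Both errors are below $1/10$ for a large constant $\Lambda_0$.

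The values of $n$ sum to $O(N_0\sqrt g)$, because $\sum(l+1)^22^{-l/3}$ converges. The expected time is
$$O\big(N_0\sqrt g+N_0\log k/\sqrt g\big)=O\big(N_0\log k/\sqrt g\big).$$
Cutting off the sample size and the time at large multiples of these bounds keeps both errors below $1/3$. Take $g$ to be a sufficiently small constant multiple of $\min(\log k,(N/N_0)^2)$, rounded to a power of two. The test then fits in $N$ observations and takes time
$$O\big(\max(N_0^2\log N_0/N,\;N_0\sqrt{\log N_0})\big).$$
The hypotheses, together with $T\ge N$, make this at most $T$ when $c_2$ is large. □

| Time per observation | Observations needed |
|---|---|
| constant | $N_0\sqrt{\log N_0}$ |
| $c$, with $1\le c\le\log N_0$ | $N_0\sqrt{(\log N_0)/c}$ |
| $\log N_0$ or more | $N_0$ |

Table 6.1. The Cost of Testing Independence, up to Constant Factors

Every successful test that uses the optimal order of sample size must take $\Omega(N\log N)$ time. Every successful linear-time test has efficiency $N_0/N$ tending to zero. The fastest test takes $\Theta(N_0\sqrt{\log N_0})$ time, and it gains its speed by using more data than are statistically necessary.

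## 7. Summary

A short computation has a Newton polytope with few flags, and a polytope with few flags can be scanned by reading few digits. On randomly ordered distinct keys, therefore, arithmetic saves at most a constant factor over comparisons, apart from a linear term. For the two testing problems studied here, this determines the relation between running time and statistical performance up to constant factors in the time. A distribution-free test can indeed be too fast to be efficient.

Three questions remain. We do not know whether Theorem 4.2 holds with $O(T+N)$ comparisons for the worst order of every order problem. Our statistical lower bounds use marginal distributions that are continuous but extremely irregular, and it would be of interest to know whether they persist for smooth ones. Finally, the proofs say nothing about machines that have a floor function or radicals.
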